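\documentclass[nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Complete coverage and long-range order of pinwheel-dipoles\\ in a Gaussian model of visual cortex}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the pinwheel-dipole architecture proposed for the visual cortex, every orientation pinwheel carries a dipole of spatial frequency. Each singularity pairs half of the orientations with high frequencies and the other half with low frequencies, and the choice of the half is a free phase. We ask whether neighboring singularities can complete each other, so that all but countably many of the iso-orientation lines joining them run through every frequency. For non-degenerate pinwheels and smooth dipoles, we show that this is always possible and amounts to a local matching rule on the phases. We then study this rule when the orientation map is a smooth isotropic Gaussian field whose covariance has finite range and is nonnegative. Nonnegativity may be replaced by a Russo--Seymour--Welsh estimate. The rule has infinitely many independent local degrees of freedom, and distant parts of the orientation map are independent. We prove that every solution nevertheless has long-range order: it has one global phase, which can be read with high probability and arbitrary accuracy in any given large window. Consequently, in this model, no rule that treats all positions and all orientations alike can build a complete pinwheel-dipole architecture. The order is a consequence of the randomness of the map, and fails in a square crystal of pinwheels.
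\end{abstract}

\maketitle

The primary visual cortex represents several attributes of a stimulus on one sheet of tissue, among them its orientation (OR) and its spatial frequency (SF). A classical requirement on these maps is coverage: each combination of attributes should be found near each cortical location~\cite{swindale}. There is a simple way to meet it. If the SF is maximal at some pinwheel centers (PCs) and minimal at their neighbors, then each iso-OR line joining them sweeps the whole range of SFs~\cite{issa,bressloff}.

Romagnoni, Ribot, Bennequin and Touboul~\cite{romagnoni} derived a different local structure from the principles of exhaustivity and parsimony, and evidence for it in the cat was reported in~\cite{ribot}. In their pinwheel-dipole (PD) architecture, the SF reaches both of its extremes at every PC. They observed that one such singularity covers only a checkerboard in the (OR, SF) plane. The position of this checkerboard depends on the angle between the dipole and the pinwheel, a phase $\phi_0$ that their local theory leaves free at each PC.

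This leads to a question about the whole map. Can the stimuli missing at one dipole be supplied by its neighbors, and what does this impose on the phases? We have not found this question in the literature. The closest work we know is that of Liu and Robinson~\cite{liu}, who require adjacent pinwheels to cover complementary directions of motion, and select a maximally symmetric periodic layout. Orientation maps, however, are aperiodic~\cite{kaschube}, and Gaussian random fields are a standard model for them~\cite{wolf}.

We show here that the dipoles can complete each other on any orientation map with non-degenerate PCs. For the Gaussian maps specified below, we prove that doing so singles out one orientation for the entire cortex. The proof has a topological part, which shows that the phases have no vortices, and a probabilistic part, which shows that they cannot drift. The second part rests on the noise sensitivity of percolation, discovered by Benjamini, Kalai and Schramm~\cite{bks}, quantified by Schramm and Steif~\cite{ss}, and extended to Gaussian fields by Garban and Vanneuville~\cite{gv}.

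\section{Results}

\subsection{Complete architectures and the matching rule}

We describe the orientation map by a smooth field $Z:\R^2\to\mathbb C$, the preferred OR being $\frac12\arg Z$. By an \emph{angle} we mean a value of $\arg Z$, that is, a doubled orientation. The PCs form the set $P$ of zeros of $Z$. We assume that they are non-degenerate, so that each has a chirality $\chi_p=\sgn\det DZ(p)=\pm1$. As in~\cite{romagnoni}, the open interval of SFs is identified with $\R$, and the SF map is a continuous function $g:\R^2\setminus P\to\R$.

We call $(Z,g)$ a \emph{PD architecture} if $g$ has a \emph{smooth dipole} at each $p\in P$. This means that for every $\nu\in\R$, the set $\{g=\nu\}\cup\{p\}$ is, near $p$, a $C^1$ arc through $p$, with $g>\nu$ on one side and $g<\nu$ on the other. The dipoles $\cos\phi/r^\alpha$ of~\cite{romagnoni} are smooth for all $\alpha>0$.

Smoothness is enough to produce the checkerboard (Lemma~\ref{lem:half}). Each PC has a \emph{phase} $\Phi_p\in\R/2\pi\ZZ$ such that, when $p$ is approached along the level set $\arg Z=\beta$,
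\begin{equation}\label{eq:limit}
g\longrightarrow \chi_p\,s_p(\beta)\cdot\infty,\qquad\text{where } s_p(\beta)=\sgn\sin(\beta-\Phi_p),
\end{equation}
provided $s_p(\beta)\neq0$. We call $s_p(\beta)$ the \emph{polarity}. For the model of~\cite{romagnoni}, $\Phi_p=2\phi_0-\pi/2$.

\begin{definition}
A \emph{line} of angle $\beta$ is an arc joining two PCs, in whose interior $Z\ne0$, $\arg Z=\beta$ and $\nabla\arg Z\neq0$. It is \emph{exhaustive} if $g$ takes every real value on it. A PD architecture is \emph{complete} if all but countably many of its lines are exhaustive.
\end{definition}

The countable exception allows for the two borderline angles of each dipole. The following result is proved in Appendix~\ref{app:rule}.

\begin{theorem}\label{thm:rule}
Let $Z$ be smooth with non-degenerate zeros.
\begin{enumerate}
\item A PD architecture over $Z$ is complete if and only if its phases obey the matching rule
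\begin{equation}\label{eq:rule}
s_p(\beta)=s_q(\beta)\quad\text{whenever a line of angle $\beta$ joins $p$ to $q$.}
\end{equation}
\item Every family of phases obeying \eqref{eq:rule} belongs to a PD architecture in which $g$ is smooth off $P$ and takes every value exactly once on each line of nonzero polarity.
\end{enumerate}
\end{theorem}

Independent uniform phases make each line exhaustive with probability only $1/2$. Constant phases always obey the rule. For any angle $\Phi$, the formula
\begin{equation}\label{eq:example}
g=\frac{\det DZ}{|Z|^2}\;\mathrm{Im}\big(e^{-i\Phi}Z\big)
\end{equation}
therefore gives a complete PD architecture. It uses a reference orientation $\Phi/2$ common to the whole cortex, and we now ask whether such a reference can be avoided.

\subsection{One phase for the whole cortex}

For an angle $c$, let $Y_c=\mathrm{Im}(e^{-ic}Z)$ and $N_c=\{Y_c=0\}$. A \emph{chain} of angle $c$ is a compact arc or a simple closed curve in $N_c$ on which $\nabla Y_c\neq0$. In other words, it is an iso-OR contour continued straight through the PCs that it meets, so that its OR alternates between $c/2$ and the perpendicular orientation. In a complete architecture, all the PCs of a chain have the same polarity $s_p(c)$.

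Our random model is $Z=Q\star W$, where $W$ is a complex white noise and $Q\neq0$ is a real, smooth, radial kernel with compact support. We make one further assumption:
\begin{description}
\item[(RSW)] For every $\lambda>1$, the probability that $Y_0>0$ on some closed curve going around the annulus $\{R<|x|<\lambda R\}$ stays bounded away from $0$ as $R\to\infty$.
\end{description}
This Russo--Seymour--Welsh estimate is known to hold whenever the covariance $Q\star Q$ is nonnegative (see {\it Material and Methods}). We write $B(x,r)$ for the disc of center $x$ and radius $r$.

\begin{theorem}\label{thm:order}
Let $Z=Q\star W$ be as above, with $Q\star Q\ge0$ or, more generally, satisfying (RSW). Almost surely, every complete PD architecture over $Z$ has a global phase $\Phi_\infty\in\R/2\pi\ZZ$, in the following sense. There are constants $a>0$ and $C_n$, depending only on $Q$ and $n$, such that for all $x\in\R^2$, $L\geq1$ and $n\ge1$, the following hold with probability at least $1-C_nL^{-n}$.
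\begin{enumerate}
\item Every open interval of length $L^{-a}$ contains the angle of a chain that lies in $B(x,3L)$, has diameter at least $L$ and contains a PC.
\item For every complete PD architecture over $Z$, every angle $c$ with $\mathrm{dist}(c-\Phi_\infty,\pi\ZZ)\geq L^{-a}$, and every chain of angle $c$ and diameter at least $L$ that meets $B(x,3L)$, all the PCs of the chain satisfy
\[
s_p(c)=\sgn\sin(c-\Phi_\infty).
\]
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:height}--\ref{app:order}. The event concerns $Z$ alone, so the statement covers all complete architectures at once, including those designed with full knowledge of the orientation map. Along its long chains, each of them behaves like the uniform architecture~\eqref{eq:example} with $\Phi=\Phi_\infty$.

In particular, the global phase can be measured locally. On the event of the theorem, suppose that another value $\Psi$ also satisfies statement 2 for the chains lying in $B(x,3L)$. Then $\Psi$ is within $3L^{-a}$ of $\Phi_\infty$. Otherwise, statement 1 would give a chain whose angle lies between the two values and at least $L^{-a}$ from each, and they would predict opposite polarities for it. Two windows therefore yield the same phase up to $6L^{-a}$, with probability at least $1-2C_nL^{-n}$, \emph{however far apart they are}.

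\subsubsection{A symmetry that must be broken}

Models of map development usually favor no position and no orientation~\cite{wolf,kaschube}. The second requirement is expressed as invariance under the \emph{orientation shifts} $(Z,g)\mapsto(e^{it}Z,g)$, or under the \emph{shift-twists}, which combine such a shift with a rotation of the cortex by $t/2$.

\begin{corollary}\label{cor:symmetry}
Let $(Z,g)$ be a random, almost surely complete PD architecture, with $Z$ as in Theorem~\ref{thm:order}. Suppose that its law is invariant under translations, and under either orientation shifts or shift-twists. Then it is not ergodic under translations. In particular, $g$ cannot be obtained from $Z$ and an independent white noise by a measurable rule respecting these symmetries, whatever the range of the rule.
\end{corollary}

This obstruction is specific to dipoles. The local rule $g=\det DZ/|Z|^2$ respects all these symmetries and makes every line exhaustive, but it places a single extreme of the SF at each PC.

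\subsubsection{Local freedom and the role of disorder}

Theorem~\ref{thm:order} cannot be strengthened to say that all phases are equal. Start from the constant phase $c$, and let $\Gamma$ be a closed chain of angle $c$. Lines persist under small changes of their angle (Appendix~\ref{app:rule}). Hence there is $t_\Gamma>0$ such that every line leaving a PC of $\Gamma$, with an angle within $t_\Gamma$ of $c$ modulo $\pi$, ends on $\Gamma$. We may then give all the PCs of $\Gamma$ any common phase in $(c-t_\Gamma,c+t_\Gamma)$, since this changes no polarity on a line joining $\Gamma$ to another PC. These choices can be made independently for all closed chains of angle $c$.

Nor does the order follow from the matching rule alone. Consider the square crystal $Z=\sin x_1+i\sin x_2$, for which $P=\pi\ZZ^2$. Lines with $|\tan\beta|<1$ join horizontal neighbors, lines with $|\cot\beta|<1$ join vertical neighbors, and the remaining contours run into saddles. Any phases that are constant on each row and lie in $(-\pi/4,\pi/4)$ therefore obey~\eqref{eq:rule}. Let them alternate between $\pi/8$ and $-\pi/8$. For every $|c|<\pi/8$, each row carries arbitrarily long chains of angle $c$, and their polarities alternate from row to row. This complete architecture has no global phase.

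\section{Discussion}

A single dipole leaves half of the stimuli out, but its neighbors can always supply them. In the Gaussian model, doing so breaks a continuous symmetry at the scale of the whole cortex. This is unusual in two dimensions. For example, uniformly random real heights with bounded differences between neighbors fluctuate without bound at large distances~\cite{milos}. Here, each chain forbids the phase to cross one particular value along it, and a random map contains long chains for a nearly dense set of values.

The result suggests a measurement. By~\eqref{eq:limit}, PCs with equal phases and opposite chiralities attach high SFs to complementary sets of orientations. The order would therefore cancel in data pooled over all PCs. To detect it, one should multiply the high or low SF label by the chirality, and compare the result along long chains. We have analyzed no data and do not claim that the cat's architecture is complete.

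The limits of the theorem are as follows. First, completeness is an exact optimum. A line from $p$ to $q$ can fail only if its angle lies between $\Phi_p$ and $\Phi_q$ modulo $\pi$, so a slow drift of the phase spoils only a narrow range of angles for each pair of neighbors. We claim no order for such approximately complete maps. Second, measured orientation maps have covariances that change sign. For compactly supported kernels of this kind, our theorem is conditional on (RSW), which we do not prove, although it is what the percolation picture of nodal domains~\cite{bs} predicts. Third, the result is asymptotic, and our exponent $a$ gives no useful estimate for a cortical area of realistic size.

\section{Material and Methods}

\subsection{The random orientation map}

The real and imaginary parts of $W$ are independent standard white noises. The field $Z$ is almost surely smooth, and its restrictions to sets at distance greater than $r_0=\mathrm{diam}(\mathrm{supp}\,Q)$ are independent. We have $Y_c=Q\star W_c$, where the $W_c=\mathrm{Im}(e^{-ic}W)$ are real white noises, and $W_c,W_{c'}$ have correlation $\cos(c-c')$. The spectral density $|\hat Q|^2$ is positive on an open set. Hence any finite family of distinct values $\partial^\alpha Y_c(x)$, with $c$ fixed, is a non-degenerate Gaussian vector.

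\subsection{Published results used in the proofs}

\emph{Crossings.} If $Q\star Q\geq0$, the probability that $\{Y_0>0\}$ crosses a rectangle of given aspect ratio lengthwise is bounded below uniformly in its size. This is a case of Theorem~1.11 of Muirhead and Vanneuville~\cite{mv}, which extends work of Beffara and Gayet~\cite{bg}. Such crossing events are positively correlated, by Pitt's inequality~\cite{pitt}. Gluing a bounded number of crossings gives (RSW).

\emph{Bulinskaya's lemma} (\cite{aw}, Proposition~6.11). A smooth Gaussian field from a $d$-dimensional manifold to $\R^{d+1}$, non-degenerate at each point, almost surely has no zero.

\emph{The weighted Kac--Rice formula} (\cite{aw}, Theorem~6.4). Let $\Xi:\R^d\to\R^d$ be a smooth Gaussian field, non-degenerate at each point, whose zeros are almost surely non-degenerate. Let $Y^t$ be a continuous family of fields, jointly Gaussian with $\Xi$. Let $w$ be a bounded functional, continuous for locally uniform convergence. Then, for compact $I$,
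\[
\EE\sum_{t\in I,\ \Xi(t)=0}w(Y^t)=\int_I\EE\big[\,|\det D\Xi(t)|\,w(Y^t)\,\big|\,\Xi(t)=0\big]\,\rho_t(0)\,dt,
\]
where $\rho_t$ is the density of $\Xi(t)$.

\appendix

\section{The matching rule}\label{app:rule}

\subsection{Lines and dipoles}

Near a PC we use $Z$ as a coordinate, so that the level sets of $\arg Z$ are rays. We record three elementary facts.

First, the interior of a line is a whole connected component of a level set of $\arg Z$. Distinct lines thus have disjoint interiors. Consecutive PCs on a chain of angle $c$ are joined by a line of angle $c$ or $c+\pi$. Two chains whose angles differ modulo $\pi$ can meet only at PCs.

Second, let $X_c=\mathrm{Re}(e^{-ic}Z)$. Its derivative along the vector $(\partial_2Y_c,-\partial_1Y_c)$, which is tangent to $N_c$, equals $\det DZ$. The PCs of a chain are therefore simple zeros of $X_c$, and their chiralities alternate. This is the known sign principle~\cite{freund,tal}. In particular, the two ends of a line have opposite chiralities.

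Third, lines persist. If a line of angle $\beta$ joins $p$ to $q$, the implicit function theorem shows that for $\beta'$ close to $\beta$, the set $N_{\beta'}$ meets a thin neighborhood of the line in a single regular arc. This arc contains $p$, $q$ and no other PC, so a line of angle $\beta'$ joins $p$ to $q$.

\begin{lemma}\label{lem:half}
A smooth dipole has a unique phase $\Phi_p$ satisfying \eqref{eq:limit}.
\end{lemma}

\emph{Proof:} Let $H_\nu$ be the open half-plane bounded by the tangent to the level $\nu$ at $p$, on the side where $g>\nu$. Close to $p$, we have $g>\nu$ on each ray of $H_\nu$ and $g<\nu$ on each ray of $-H_\nu$. For $\nu<\nu'$, the half-planes $H_{\nu'}$ and $-H_\nu$ are therefore disjoint, so $H_{\nu'}=H_\nu$. Thus $g\to+\infty$ on the rays of one half-plane $H$, and $g\to-\infty$ on those of $-H$. The phase is determined by $H=\{\chi_p\sin(\arg Z-\Phi_p)>0\}$.\qed

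\subsection{Proof of Theorem~\ref{thm:rule}}

\emph{Statement 1.} Consider a line whose two polarities are nonzero. The function $g$ has infinite limits at both ends, so it is onto exactly when these limits are opposite. As the chiralities are opposite, this means that the polarities are equal. Each PC has at most two lines of zero polarity, so \eqref{eq:rule} implies completeness.

Conversely, let the architecture be complete, and let a line of angle $\beta$ join $p$ to $q$. By persistence, $s_p=s_q$ at all but countably many angles near $\beta$. The two functions then have the same one-sided limits at $\beta$. Each equals the mean of its one-sided limits, which gives \eqref{eq:rule}.

When $s_p(\beta)=0$, the one-sided limits also decide whether $\Phi_p$ is $\beta$ or $\beta+\pi$. The matching rule therefore has the following consequence, which we use later:
\begin{equation}\label{eq:zero}
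\text{the two ends of a line of zero polarity have the same phase.}
\end{equation}

\emph{Statement 2.} Choose a locally finite family of disjoint closed neighborhoods $D_p$ of the PCs, which $Z$ maps diffeomorphically onto discs of radii $2\rho_p$ about $0$. Let $\tau_p(r)$ be smooth for $r>0$, equal to $1/r$ near $0$, with $\tau_p'<0$ on $(0,\rho_p)$ and $\tau_p=0$ on $[\rho_p,\infty)$. Set
\[
g_0=\chi_p\sin(\arg Z-\Phi_p)\,\tau_p(|Z|)\ \text{ on }D_p\setminus\{p\},\qquad g_0=0\ \text{ outside the sets }D_p.
\]
This function has smooth dipoles with the required phases. A line meets only the two sets $D_p$ at its ends, each along a radius. By \eqref{eq:rule}, $g_0$ goes monotonically from $-\infty$ to $+\infty$ on each line of nonzero polarity. It remains to remove the plateau in the middle of these lines.

Let $V$ be the union of their interiors, which is open by persistence. Let $T$ be the unit vector field on $V$ that is tangent to the lines and points toward $+\infty$. Then $Tg_0\geq0$, and on each line $Tg_0$ vanishes exactly on a compact segment.

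Given such a segment, take a thin flow box in $V$ around a slightly longer one, with coordinates $(\beta,t)$ and $T=\partial_t$. We choose it disjoint from all the sets $D_p\cap\{|Z|\le\rho_p/2\}$. Let $u=u_1(\beta)u_2(t)$ be smooth and compactly supported in the box, with $u_1\geq0$, $u_1>0$ at the angle of the segment, and $u_2'>0$ on a neighborhood of the segment. If the support of $u_1$ is narrow enough, then $\{Tu<0\}$ has compact closure in $\{Tg_0>0\}$. After scaling $u$ down, we have $Tg_0+Tu\geq0$ on $V$, and $Tu>0$ on the segment.

Choose countably many such functions $u^{(j)}$ so that the open sets $\{Tu^{(j)}>0\}$ cover $\{Tg_0=0\}$. Take $\epsilon_j>0$ with $\sum\epsilon_j<1$, small enough that $\sum\epsilon_ju^{(j)}$ converges with all its derivatives. The function $g=g_0+\sum\epsilon_ju^{(j)}$ equals $g_0$ near each PC, and
\[
Tg=\Big(1-\sum_j\epsilon_j\Big)Tg_0+\sum_j\epsilon_j\big(Tg_0+Tu^{(j)}\big)>0\quad\text{on }V.
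\]
So $g$ takes every value exactly once on each line of nonzero polarity.\qed

\section{The phases have no vortices}\label{app:height}

This section is deterministic. A point of $N_c$ is \emph{singular} if $\nabla Y_c$ vanishes there. We assume the following properties, which are verified for the Gaussian model in Appendix~\ref{app:gauss}.
\begin{description}
\item[(G1)] The zeros of $Z$ are non-degenerate.
\item[(G2)] Each $N_c$ has at most one singular point, and the Hessian of $Y_c$ is invertible there.
\item[(G3)] The components of the level sets of $\arg Z$ are bounded. So is every component of a set $N_c$ that contains a singular point.
\end{description}
We fix phases obeying \eqref{eq:rule} and lift them to real numbers. The construction is analogous to that of the height function of a domino tiling~\cite{thurston}, and it also starts from a perfect matching.

\begin{lemma}\label{lem:match}
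The set $P$ can be partitioned into pairs $\{p,q\}$ with $\chi_q=-\chi_p$ and $\Phi_q=\Phi_p$, each joined by an arc in whose interior $Z\neq0$ and $\arg Z=\Phi_p$.
\end{lemma}

\emph{Proof:} Let $\beta=\Phi_p$, and let $K$ be the component of $\{\arg Z=\beta\}$ that contains the ray of angle $\beta$ at $p$. Suppose first that $K$ has no singular point. It is then a bounded open arc, closed in $\R^2\setminus P$, so it is the interior of a line. We pair $p$ with the other end, which has the same phase by \eqref{eq:zero}.

Otherwise, $K$ contains the singular point $x_*$ of $N_\beta$, which must be a saddle of $Y_\beta$. By (G2) and (G3), the component of $x_*$ in $N_\beta$ is a compact graph with a single vertex, of degree four. It thus consists of two loops. Let $\lambda$ be the loop through $p$. The compact sub-arcs of $\lambda\setminus\{x_*\}$ are chains, so by \eqref{eq:zero} all the PCs of $\lambda$ have phase $\beta$. The function $X_\beta$ is positive near both ends of $\lambda\setminus\{x_*\}$, and its zeros are simple. The first and last PCs of this arc are therefore distinct and have opposite chiralities. One of them is $p$, and we pair it with the other through $x_*$.

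In both cases, the construction applied to the partner of $p$ returns $p$.\qed

\begin{proposition}\label{pro:height}
There is a function $h:P\to\R$ such that $h_p=\Phi_p$ modulo $2\pi$, and $|h_p-h_q|<\pi$ whenever a line joins $p$ to $q$. On a chain of angle $c$, the values of $h$ either all equal one point of $c+\pi\ZZ$, or all lie in one component of $\R\setminus(c+\pi\ZZ)$.
\end{proposition}

\emph{Proof:} Let a line of angle $\beta$ join $p$ to $q$. By \eqref{eq:rule} and \eqref{eq:zero}, the two phases are equal, or lie in the same open half-circle bounded by $\beta$ and $\beta+\pi$. Let $d(p,q)\in(-\pi,\pi)$ be the representative of $\Phi_q-\Phi_p$. It suffices to show that $d$ sums to zero around every cycle of lines through distinct PCs $p_1,\dots,p_m$, with $m\ge3$. We then obtain $h$ by summing $d$ along paths, and the statement about chains follows by applying the alternative above to consecutive PCs.

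Such a cycle is a Jordan curve $C$. Orient it counterclockwise and let $D$ be its interior. Form a curve $C'$ by bypassing each $p_j$ along a small arc of a level set of $|Z|$ inside $D$. These small arcs turn clockwise around their PCs. The degree of $\arg Z$ on $C'$ is
\begin{equation}\label{eq:degree}
\deg(\arg Z)=\sum_{p\in P\cap D}\chi_p .
\end{equation}
Define a continuous map $\Phi:C'\to\R/2\pi\ZZ$ that equals $\Phi_{p_j}$ on the $j$-th small arc and varies monotonically by $d(p_j,p_{j+1})$ along the next line. We must show that $\deg\Phi=0$.

We compute the degree of $\psi=\arg Z-\Phi$ by counting its passages through $-\epsilon$, for small $\epsilon>0$. On each line, $\psi$ is either constant in $\pi\ZZ$ or stays in a compact set disjoint from $\pi\ZZ$, so there is no passage. On the $j$-th small arc, $\psi$ is strictly monotone with direction $-\chi_{p_j}$, and varies by less than $2\pi$. It passes through $-\epsilon$ exactly when the ray of angle $\Phi_{p_j}-\epsilon$ at $p_j$ points into $D$. Calling $J$ the set of these vertices, we get
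\begin{equation}\label{eq:degree2}
\deg\psi=-\sum_{p\in J}\chi_p .
\end{equation}

We claim that $(P\cap D)\cup J$ is a union of pairs from Lemma~\ref{lem:match}. If the arc of a pair is not a line of $C$, its interior is disjoint from $C$. If this interior lies in $D$, both ends belong to $(P\cap D)\cup J$ for small $\epsilon$. If it lies outside $D$, neither end does. If the arc is a line of $C$, the same argument applies to the neighboring line of angle $\Phi_p-\epsilon$, which has the same ends. This proves the claim.

The chiralities in a pair cancel, so \eqref{eq:degree} and \eqref{eq:degree2} are equal. Hence $\deg\Phi=0$.\qed

\section{Chains in the Gaussian model}\label{app:gauss}

From now on, $Z=Q\star W$ satisfies (RSW). The restrictions of $Y_c$ to the annuli $\{4^j<|x|<2\cdot4^j\}$ are independent for large $j$, and $-Y_c$ has the same law as $Y_c$. For each fixed $c$, this has two consequences.
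\begin{description}
\item[(a)] Almost surely, every bounded set is surrounded by a closed curve on which $Y_c>0$, and by one on which $Y_c<0$.
\item[(b)] There is $b\in(0,1/28]$ such that a unit square is joined to distance $t\geq1$ by a path in $\{Y_c\neq0\}$ with probability at most $Ct^{-28b}$.
\end{description}

\subsection{Genericity}

\begin{lemma}\label{lem:generic}
Almost surely, (G1)--(G3) hold. For each fixed $c$, almost surely $N_c$ has no singular point.
\end{lemma}

\emph{Proof:} Let $\Xi(x,c)=(Y_c(x),\nabla Y_c(x))\in\R^3$, and let $v$ range over unit vectors. We apply Bulinskaya's lemma to the fields
\[
(x,v)\mapsto(Z,\partial_vZ)(x),\qquad (x,c,v)\mapsto\big(\Xi(x,c),\partial_v\nabla Y_c(x)\big),\qquad (x,y,c)\mapsto\big(\Xi(x,c),\Xi(y,c)\big)\quad(x\ne y),
\]
and to $x\mapsto\Xi(x,c)$. This gives (G1), (G2) and the last assertion. The sign of $Y_0$ is constant on each level set of $\arg Z$, so (a) gives the first half of (G3).

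The second half concerns random angles, so (a) does not apply directly. Fix an integer $r$. Let $E_R$ be the set of continuous functions that are positive on no closed curve in $B(0,R)$ surrounding $\overline B(0,r)$. This set is closed, so its indicator is a decreasing limit of bounded continuous weights, and the Kac--Rice formula extends to it. The expected number of zeros $(x,c)$ of $\Xi$ in $\overline B(0,r)\times[0,\pi]$ with $Y_c\in E_R$ is thus
\[
\int\EE\big[\,|\det D\Xi(x,c)|\,\mathbf 1_{\{Y_c\in E_R\}}\,\big|\,\Xi(x,c)=0\big]\,\rho_{x,c}(0)\,dx\,dc .
\]
The conditioning does not change the law of $Y_c$ outside $\overline B(x,r_0)$. By (a) and dominated convergence, the integral tends to $0$ as $R\to\infty$. Almost surely, whenever $N_c$ has a singular point in $B(0,r)$, some curve disjoint from $N_c$ therefore surrounds this disc.\qed

\subsection{Closed chains at nearly every angle}

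A \emph{ring} is an annulus $A(x,R)=\{y:R<|y-x|<2R\}$ with $R\geq1$. A \emph{circuit} of this ring is a closed chain that lies in it and surrounds $x$. A circuit of angle $c$ is a whole component of $N_c$. The ring is \emph{good} if every open interval of length $R^{-b}$ contains the angle of one of its circuits.

\begin{proposition}\label{pro:good}
For every $n$, the ring $A(x,R)$ is good with probability at least $1-C_nR^{-n}$.
\end{proposition}

Steps 1 and 2 below are the argument of Schramm and Steif~\cite{ss}, which was applied to Gaussian fields in~\cite{gv}. We include them because we need closed curves, and because we assume only (RSW).

\emph{Proof:} Take $x=0$ and fix $1\le u<v\le2$. Let $F(c)$ be the indicator that $Y_c$ is positive on one closed curve and negative on another, both going around the annulus $\{uR<|y|<vR\}$. Applying (RSW) in two separated sub-annuli gives $\EE F(c)\geq\kappa>0$ for large $R$. Suppose that $F(c)=1$ and that $N_c$ has no singular point. The part of $N_c$ between the two curves is then a compact one-dimensional manifold that separates them, so it contains a circuit.

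\emph{Step 1: computing $F(c)$ while reading little noise.} Cut $W_c$ into its independent restrictions $\omega_i$ to the unit squares of a grid. To \emph{uncover} a closed unit square is to read the boundedly many $\omega_i$ that determine $Y_c$ on it. We only consider squares that meet the closed ring.

Choose a radial segment across the ring, in a uniformly random direction, and uncover the squares that meet it. Then repeatedly uncover any new square containing a point that is joined to the segment by a path in the uncovered part of $\{Y_c\neq0\}$. Every curve going around the annulus meets the segment, so this procedure determines $F(c)$.

A given square lies within $\sqrt R$ of the segment with probability $O(R^{-1/2})$. If it does not, it can be uncovered only if it is joined to distance $\sqrt R$ in $\{Y_c\ne0\}$. By (b), the set $I$ of indices that are read satisfies
\[
\max_i\PP(i\in I)\leq\eta:=CR^{-14b}.
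\]

\emph{Step 2: decorrelation.} Write the orthogonal (Hoeffding) decomposition $F(c)=\sum_SF_S$, where $F_S$ depends only on $(\omega_i)_{i\in S}$ and has mean zero in each of these variables. For $k\geq1$, let $G=\sum_{|S|=k}F_S$. Let $\mathcal A$ be the $\sigma$-field generated by the segment and by everything that is read.

Given $\mathcal A$, the unread variables are independent and have their original laws. The terms of $G$ with $S\cap I\neq\emptyset$ depend on fewer than $k$ of them, so they are conditionally orthogonal to the other terms. Hence $\mathrm{Var}(G\,|\,\mathcal A)\geq\sum_{|S|=k,\,S\cap I=\emptyset}\|F_S\|_2^2$, and
\[
\|\EE[G|\mathcal A]\|_2^2=\|G\|_2^2-\EE\,\mathrm{Var}(G\,|\,\mathcal A)\leq\sum_{|S|=k}\PP(S\cap I\neq\emptyset)\,\|F_S\|_2^2\leq k\eta\,\|G\|_2^2 .
\]
Since $\|G\|_2^2=\EE[F(c)G]=\EE\big[F(c)\,\EE[G|\mathcal A]\big]\le\|\EE[G|\mathcal A]\|_2$, we obtain $\|G\|_2^2\leq k\eta$.

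Let $\varrho=|\cos(c-c')|<1$. On each square, conditioning a centered function of $W_{c'}$ on $W_c$ multiplies its $L^2$ norm by at most $\varrho$, as the Hermite expansion shows. The squares are independent, so
\begin{equation}\label{eq:cov}
|\mathrm{Cov}(F(c),F(c'))|\leq\sum_{S\ne\emptyset}\varrho^{|S|}\|F_S\|_2^2\le\sum_{k\geq1}k\eta\varrho^k\leq\frac{\eta}{(1-\varrho)^2}.
\end{equation}

\emph{Step 3: many angles.} Cover the circle of angles by $O(R^b)$ consecutive intervals of length $R^{-b}/3$. Every open interval of length $R^{-b}$ contains one of them. In each, choose $M=\lfloor R^{2b}/3\rfloor$ angles with spacing $R^{-3b}$. Almost surely, none of the corresponding sets $N_c$ has a singular point.

For two of the angles in one interval, $1-\varrho\geq R^{-6b}/4$, so \eqref{eq:cov} is $O(R^{-2b})$. By Chebyshev's inequality, $F$ vanishes at all $M$ angles with probability at most $\kappa^{-2}\big(1/M+O(R^{-2b})\big)=O(R^{-2b})$. Summing over the intervals, we find that the annulus $\{uR<|y|<vR\}$ alone supplies all the required circuits, except with probability $O(R^{-b})$.

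\emph{Step 4: amplification.} The exponent $b$ does not depend on $u$ and $v$. Take $m$ disjoint closed intervals $[u,v]$. For large $R$, the restrictions of $Z$ to the $m$ annuli are independent. They all fail with probability $O(R^{-mb})$, and $m$ is arbitrary.\qed

\section{Proof of the long-range order}\label{app:order}

We work on the almost sure event that (G1)--(G3) hold. Consider any complete architecture, and let $h$ be given by Proposition~\ref{pro:height}. All the events below depend on $Z$ only.

\subsection{The height of a ring}

We say that $A(x,R)$ and $A(x',R')$ are \emph{linked} if the distance $d=|x-x'|$ satisfies
\[
d<R+R',\qquad d+R'>2R,\qquad d+R>2R'.
\]
Every circuit of one then meets every circuit of the other. Indeed, the first inequality makes their interiors overlap, and the other two prevent either from enclosing the other.

If both rings are good, two such circuits always share a PC. This is clear when their angles differ modulo $\pi$. Otherwise they coincide, and they contain a PC because they also meet a circuit with a different angle.

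For a good ring $A$ that is linked to another good ring, we may thus define its height
\[
U(A)=\min_{\Gamma}\ \max_{p\in P\cap\Gamma}h_p ,
\]
where $\Gamma$ ranges over the circuits of $A$. The minimum is attained because $P\cap A$ is finite.

\begin{lemma}\label{lem:ring}
Let $A=A(x,R)$ and $A'=A(x',R')$ be linked good rings. Then $A$ has a circuit on which $h\leq U(A)$, and a circuit on which $h>U(A)-R^{-b}$. Moreover,
\[
|U(A)-U(A')|\leq\min(R,R')^{-b}.
\]
\end{lemma}

\emph{Proof:} The first circuit is one that attains the minimum. For the second, choose a real number $c\in(U(A)-R^{-b},U(A))$ that is the angle of a circuit. By the definition of $U(A)$, some PC of this circuit has $h_p>c$. By Proposition~\ref{pro:height}, all its PCs do.

This second circuit shares a PC with a circuit of $A'$ on which $h\leq U(A')$. Hence $U(A)-R^{-b}<U(A')$. Exchanging the two rings completes the proof.\qed

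\subsection{Proof of Theorem~\ref{thm:order}}

Let $R_k=(3/2)^k$, let $e$ be a unit vector, and put
\[
A_k(y)=A(y,R_k),\qquad A_k'(y)=A\big(y+\tfrac32R_ke,\,R_k\big).
\]
The ring $A_k(y)$ is linked to $A'_{k+1}(y)$. It is also linked to $A'_k(y')$ whenever $|y-y'|<R_k/2$. Let $\mathcal G_k(y)$ be the event that $A_j(y)$ and $A_j'(y)$ are good for all $j\geq k$. By Proposition~\ref{pro:good}, it fails with probability $O(R_k^{-n})$ for every $n$. For each fixed $y$, it therefore holds almost surely for some $k$.

On $\mathcal G_k(y)$, apply Lemma~\ref{lem:ring} along the sequence $A_k(y),A'_{k+1}(y),A_{k+1}(y),\dots$ The errors form a geometric series, so $U(A_j(y))$ converges to a limit $h_\infty$, and
\begin{equation}\label{eq:conv}
|U(A_k(y))-h_\infty|\leq CR_k^{-b}.
\end{equation}
For large $j$, both $A_j(y)$ and $A_j(0)$ are linked to $A_j'(0)$. Almost surely, the limit is thus the same for $y$ as for $0$. We define
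\[
\Phi_\infty=\lim_{j\to\infty}U(A_j(0))\pmod{2\pi}.
\]
All the PCs on the circuits involved are connected to each other by lines. On them, $h$ is unique up to a common multiple of $2\pi$, so $\Phi_\infty$ does not depend on the choice of $h$.

Set $a=b/2$. By enlarging the constants $C_n$, we may assume that $L$ is large.

\emph{Statement 1.} Let $k$ be the least integer with $R_k\geq L$. On $\mathcal G_k(x)$, the circuits of $A_k(x)$ are the required chains.

\emph{Statement 2.} Now let $k$ be the greatest integer with $R_k\leq L/5$. Cover $B(x,3L)$ by a bounded number of discs $B(y,R_k)$. We assume that $\mathcal G_k(y)$ holds for each of their centers, which fails with probability $O(L^{-n})$.

Let $\Gamma$ be a chain of angle $c$ as in the statement. Replacing $c$ by $c+\pi$ changes the sign of both sides of the claimed identity. We may therefore take $c$ to be a real number with
\[
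h_\infty+L^{-a}\ \leq\ c\ \leq\ h_\infty+\pi-L^{-a}.
\]
The chain meets one of the discs $B(y,R_k)$ and is not contained in $\overline B(y,2R_k)$. So it meets every circuit of $A_k(y)$, and is contained in none of them. Since circuits are whole components, its angle differs from theirs modulo $\pi$, and the meeting points are PCs.

Apply this to the two circuits of Lemma~\ref{lem:ring}. By \eqref{eq:conv}, for large $L$ the chain contains PCs $p$ and $q$ with
\[
h_p\leq h_\infty+CR_k^{-b}<c,\qquad h_q>h_\infty-(C+1)R_k^{-b}>c-\pi .
\]
By Proposition~\ref{pro:height}, all the values of $h$ on $\Gamma$ lie in $(c-\pi,c)$. All its polarities therefore equal $+1=\sgn\sin(c-\Phi_\infty)$.\qed

\subsection{Proof of Corollary~\ref{cor:symmetry}}

A circuit persists, with the same PCs, under a small change of its angle. Rational angles therefore suffice to compute $U$, and $\Phi_\infty$ is a measurable function of $(Z,g)$. We have seen that it does not depend on the center of the rings, so it is almost surely invariant under each translation.

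An orientation shift by $t$ preserves the circuits as curves and adds $t$ to every phase. It thus adds $t$ to $\Phi_\infty$. So does a shift-twist, because rotations about the origin preserve the chiralities and the rings $A_j(0)$. Under either symmetry, $\Phi_\infty$ is uniformly distributed on the circle. It is then a non-constant translation-invariant random variable, and the law is not ergodic.

Finally, the pair formed by $Z$ and an independent white noise is ergodic, and so is its image under any measurable rule that commutes with translations.\qed

\end{document}
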